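# Conditional Coverage at Every Round in Online Conformal Prediction: A Characterization and Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an online conformal predictor can keep long-run coverage on all sequences while its conditional coverage converges almost surely on well-specified data. Areces, Mohri, Hashimoto and Duchi (2025) obtain both properties for linear quantile models whose features keep revealing the parameter, with a cumulative coverage bound of larger order than $\sqrt T$. Under their density condition, we prove that a class of continuous quantile functions admits both properties with cumulative bound $b_T$ if and only if it is separable in the supremum norm and $b_T/\log T\to\infty$. No excitation, stationarity or mixing is needed. For $d$-dimensional linear models, our threshold misses the conditional quantile by more than $\epsilon$ on only $O(d\epsilon^{-2}\log(1/\epsilon))$ rounds of the entire infinite sequence, and we prove a matching lower bound. An efficient variant nearly attains this count. Under the earlier finite-sample assumptions and with $b_T=T^c$, it also improves the convergence exponent from $c/2$ to $\min\{c,1/2\}$.

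## 1. Introduction

A confidence set can cover at the right frequency and still fail on every holiday, heat wave or market opening. Such rounds may be too rare to move an average, yet they are often the reason for quantifying uncertainty. We would like a method that is correct on average whatever the data, and eventually correct on each individual round whenever its model allows.

Areces et al. (2025), henceforth AMHD, give guarantees of this kind for gradient descent on the quantile loss, when the conditional quantile of the score is linear in bounded features. Their results need the features to keep revealing the parameter. Their consistency theorem (Theorem 5.1) assumes that each incorrect parameter has error bounded away from zero on *all* late rounds. Their finite-sample theorem (Theorem 5.4) assumes an eigenvalue lower bound for every batch of features. Rare features violate both assumptions, and gradient descent can then fail (Example 3.1).

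Their method also pays heavily for long-run coverage. Keeping the cumulative coverage error at $O(T^c)$ gives conditional coverage error $\widetilde O(t^{-c/2})$. Gui et al. (2026) and Liang et al. (2026) recently showed that the optimal exponent is $\min\{c,1/2\}$, for i.i.d. data and errors measured in expectation.

We treat arbitrary predictable features and general model classes, and our guarantees hold along the whole sample path. The main idea is to let candidate models bet against the threshold, but only when they disagree with it by more than their own approximation error. A nearly correct candidate then never places an unfavorable bet, so its approximation error does not accumulate over time.

The paper is arranged as follows.

- Section 3 describes a betting algorithm, an efficient alternative for linear models, and a correction that enforces a prescribed long-run bound.
- Section 4 proves long-run coverage and a limit on how tightly it can be enforced.
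- Section 5 gives the characterization (Theorem 5.1), matching mistake bounds (Theorems 5.2 and 5.3), and the improved rate (Theorem 5.4).
- Section 6 bounds the mistakes when the model is inaccurate.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2. Preliminaries

Fix $\alpha\in(0,1)$ and write $v=\alpha(1-\alpha)$. At round $t$ the learner sees a feature $Z_t$ in a nonempty separable metric space $\mathcal Z$, chooses $q_t\in[-\infty,\infty]$, and reports $C_t(X_t)=\{y:s_t(X_t,y)\le q_t\}$. It then observes the score $S_t=s_t(X_t,Y_t)\in\mathbb R$. An algorithm computes $q_t$ measurably from $Z_1,S_1,\dots,S_{t-1},Z_t$ and possibly an independent random seed.

Let $b=(b_t)$ be positive and non-decreasing. An algorithm has *budget* $b$ if, for every data sequence, seed and $T$,
$$|M_T|\le b_T+1,\qquad M_T:=\sum_{t=1}^T\big(\mathbb 1\{S_t>q_t\}-\alpha\big).$$
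Its long-run coverage error is then at most $(b_T+1)/T$.

For stochastic data, let $(\mathcal F_t)$ be a filtration such that the seed, $Z_t$ and all earlier scores are $\mathcal F_{t-1}$-measurable. Define
$$\Delta_t(q):=\mathbb P(S_t>q\mid\mathcal F_{t-1})-\alpha ,$$
so that $\Delta_t(q_t)=\mathbb P(Y_t\notin C_t(X_t)\mid\mathcal F_{t-1})-\alpha$. An algorithm is *consistent* on a process if $\Delta_t(q_t)\to0$ almost surely. Since we condition on the seed, randomizing between trivial sets is not consistent.

### 2.1. Definitions

Let $q_t^\star$ be the conditional $(1-\alpha)$-quantile of $S_t$. As in AMHD, the *density condition* requires constants $0<p\le u$ and $\rho\in(0,1]$ such that, for all $t$, the conditional law of $S_t$ has a density with values in $[p,u]$ on $[q_t^\star-\rho,q_t^\star+\rho]$. Then $\Delta_t(q)$ has the sign of $q_t^\star-q$, and with $U=\max\{u,1/\rho\}$,
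$$p\min\{|q-q_t^\star|,\rho\}\le|\Delta_t(q)|\le U|q-q_t^\star|,\qquad p\rho\le\min\{\alpha,1-\alpha\}\le2v.\tag{1}$$
Consistency is therefore equivalent to almost sure finiteness of all the *mistake counts*
$$N(\epsilon):=\#\{t\ge1:|q_t-q_t^\star|>\epsilon\},\qquad\epsilon>0.$$

A *model* is a nonempty class $\mathcal Q$ of continuous functions $\mathcal Z\to\mathbb R$. It is *well-specified* if some $f\in\mathcal Q$ has $q_t^\star=f(Z_t)$ for all $t$. It is *asymptotically well-specified* if some $f\in\mathcal Q$ has $q_t^\star-f(Z_t)\to0$ almost surely.

An *$r$-net* is a subset of $\mathcal Q$ that approximates each member within $r$ in the supremum norm. The model is *separable* if it has a countable $r$-net for every $r>0$. We write $H(r)$ for the logarithm of the smallest size of an $r$-net.

The *linear model* consists of the maps $z\mapsto z^\top\theta$ on the Euclidean ball $\|z\|\le G$, with $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. It is separable. If $\Theta$ has diameter at most $D$, the usual volume bound gives $H(r)\le d\log(1+2GD/r)$.

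## 3. Algorithms

Both algorithms below produce a base threshold $\hat q_t$ and learn from $y_t:=\mathbb 1\{S_t>\hat q_t\}-\alpha$. We write $\hat N$ for the mistake counts of the base thresholds.

The first follows the defensive forecasting principle of Vovk et al. (2005): choose the threshold so that a population of traders cannot profit collectively. Let
$$\phi(x)=\operatorname{sign}(x)\min\{(|x|-2)_+,1\},\qquad \phi(\pm\infty)=\pm1 .$$

> **Algorithm 1: Quantile market**
>
> **Input:** for each $j\ge1$, a countable $2^{-j-1}$-net $\mathcal N_j$ and a positive probability mass function $\nu_j$ on it.
>
> For $j\ge1$, $f\in\mathcal N_j$ and $k\ge2$, create a trader $i=(j,f,k)$ with wealth and bet
> $$W_{i,0}=\frac{\nu_j(f)}{j(j+1)k(k+1)},\qquad\beta_{i,t}(q)=2^{-k}\phi\big(2^j(f(Z_t)-q)\big).$$
> For $k\ge2$, create two more traders with wealth $1/(2k(k+1))$ each and constant bets $\pm2^{-k}$.
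>
> **For** $t=1,2,\dots$
>
> 1. Form $P_t(q)=\sum_iW_{i,t-1}\beta_{i,t}(q)$.
> 2. Output $\hat q_t=\inf\{q\in\mathbb R:P_t(q)\le0\}$, with $\inf\emptyset=\infty$.
> 3. Set $W_{i,t}=W_{i,t-1}\big(1+\beta_{i,t}(\hat q_t)y_t\big)$.

The market does not use $p$, $u$, $\rho$ or a horizon, but it is not computationally efficient. For linear models we give an alternative that costs $O(d^2)$ operations and one projection per round. It is an online Newton step (Hazan et al., 2007) that discounts features similar to those already seen.

> **Algorithm 2: Leverage-weighted Newton tracking**
>
> **Input:** $\theta_1\in\Theta$, $a>1$, $\mu>0$, and $V_1=G^2I$.
>
> **For** $t=1,2,\dots$
>
> 1. Output $\hat q_t=Z_t^\top\theta_t$.
> 2. Set $h_t=Z_t^\top V_t^{-1}Z_t$ and $w_t=(1+\log(1/h_t))^{-a}$, with $w_t=0$ if $h_t=0$.
> 3. Set $V_{t+1}=V_t+w_tZ_tZ_t^\top$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t+(2/\mu)w_ty_tV_{t+1}^{-1}Z_t$ onto $\Theta$ in the norm $\|\cdot\|_{V_{t+1}}$.

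To enforce a budget with $b_t/\log t\to\infty$, we add a *barrier* in the style of Angelopoulos et al. (2023) and Liang et al. (2026):
$$q_t=\hat q_t+o_t,\qquad o_t=\frac{\gamma_t\operatorname{sign}(M_{t-1})}{(1-|M_{t-1}|/b_t)_+^2},\qquad\gamma_t=\sup_{s\ge t}\frac{\log(2s)}{b_s}.\tag{2}$$
If $o_t$ is infinite we set $q_t=o_t$. The base algorithm continues to learn from $y_t$. Without the barrier, $q_t=\hat q_t$.

**Example 3.1.** *A rare feature.* Let $Z_t=(\mathbb 1\{t\in\mathcal T\},1)$ and $\theta^\star=(1,0)$. Run gradient descent on the quantile loss over $\mathbb R^2$, starting from zero, with steps $\eta_t\to0$. Choose an infinite $\mathcal T$ with no consecutive elements and $\sum_{t\in\mathcal T}\eta_t\le1/2$. The first coordinate never exceeds $1/2$, and the second moves by $o(1)$ per round. For $t\in\mathcal T$, the errors at rounds $t-1$ and $t$ thus differ by at least $1/2-o(1)$. Gradient descent is inconsistent here, whereas our guarantees apply.

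**Example 3.2.** *Unknown nonlinear dynamics.* For scores in $[0,1]$, let $Z_t=(S_{t-1},\dots,S_1,0,0,\dots)$ in the compact product space $[0,1]^{\mathbb N}$. The class of all continuous functions on this space is separable. It contains every continuous quantile autoregression of every finite order, and every linear one with absolutely summable coefficients.

## 4. Guarantees under adversarial data

The next result assumes nothing about the scores, not even boundedness.

**Theorem 4.1.** *(i) Without the barrier, Algorithm 1 satisfies, on every sequence,*
$$|M_T|\le\min_{k\ge2}\big\{2^k\log(2k(k+1))+2^{-k}T\big\}=O\big(\sqrt{T\log\log T}\big).$$
*(ii) Any base algorithm followed by the barrier (2) has budget $b$.*

A very small budget forces occasional large corrections, even if the distribution is known.

**Theorem 4.2.** *For any algorithm with budget $b$, any process, and any $\lambda\in(0,1]$,*
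$$\mathbb P\Big(\max_{T/2<t\le T}|\Delta_t(q_t)|\le\frac{\lambda v}{12}\Big)\le\frac{10\,e^{2\lambda(b_T+1)}}{\lambda^2vT}.$$
*If $\liminf b_T/\log T<\infty$, then $\Delta_t(q_t)\to0$ has probability zero. If $b_t=t^c$ with $0<c<1/2$, then $\Delta_t(q_t)=o(t^{-c}\log t)$ has probability zero.*

## 5. Guarantees under well-specification

All processes in Sections 5 and 6 are assumed to satisfy the density condition, and $\delta\in(0,1)$ is arbitrary.

### 5.1. Asymptotic consistency

Our main theorem says exactly when the adversarial and stochastic goals are compatible.

**Theorem 5.1.** *For any model $\mathcal Q$ and any budget $b$, the following are equivalent.*

*(a) Some algorithm, possibly randomized, has budget $b$ and is consistent on every well-specified process.*

*(b) The model $\mathcal Q$ is separable and $b_T/\log T\to\infty$.*

*Under (b), Algorithm 1 with the barrier satisfies (a). It is also consistent on every asymptotically well-specified process.*

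For linear models, this gives the coverage conclusion of AMHD's Theorem 5.1 without their regularity assumption, their summability condition on the approximation errors, or an intercept. It also tightens the accompanying long-run guarantee. Their square-summable steps give a long-run bound of larger order than $T^{-1/2}$, while we allow, for example, order $(\log T)(\log\log T)/T$.

The converse applies to familiar classes. Neither the $1$-Lipschitz functions $\mathbb R\to[0,1]$ nor the linear functions on all of $\mathbb R$ are separable. In particular, the bounded-feature assumption cannot simply be dropped.

### 5.2. Finite-sample convergence

A feature can lie dormant until any chosen round, so without excitation the timing of mistakes cannot be controlled. Their total number can.

**Theorem 5.2.** *Let $\mathcal Q$ be well-specified, with $H(r)<\infty$ for all $r>0$. Run Algorithm 1 with smallest nets, uniform $\nu_j$, and no barrier. With probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,\rho]$,*
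$$N(\epsilon)\le\frac{4096\,v}{p^2\epsilon^2}\left[H\Big(\frac\epsilon{16}\Big)+\log\frac1\delta+6\log\log_2\frac{64}{\min\{p,1\}\epsilon}\right].$$

By (1), conditional coverage is within $U\epsilon$ of its target on all remaining rounds. The same run has the adversarial guarantee of Theorem 4.1(i).

For linear models the leading term has order $vd\log(1/\epsilon)/(p\epsilon)^2$. For fixed $\delta<1/7$ and small $\epsilon$, this is optimal up to a universal constant, even among algorithms with no long-run guarantee.

**Theorem 5.3.** *Let $\Theta$ be the centered ball of diameter $D$. Let $u=2p$ and $0<\epsilon\le\rho\le\min\{1,v/(4p)\}$, and suppose $\ell:=\lfloor\log_2(GD/(3\epsilon\sqrt d))\rfloor\ge1$. For every algorithm there is a well-specified linear process, with deterministic features and independent scores, on which*
$$\mathbb P\Big(N(\epsilon)\ge\frac{vd\ell}{768\,p^2\epsilon^2}\Big)\ge\frac17 .$$

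We next return to the setting of AMHD's Theorem 5.4. Its excitation assumption is that, for some batch size $m$, some $\lambda_0>0$ and all $n$,
$$\mathbb E[\Lambda_n\mid\mathcal F_{(n-1)m}]\ge\lambda_0,\qquad\Lambda_n:=\lambda_{\min}\Big(\frac1m\sum_{t=(n-1)m+1}^{nm}Z_tZ_t^\top\Big).\tag{3}$$
Algorithm 2 needs no such assumption, but benefits from it without knowing $m$ or $\lambda_0$. Write $\Sigma_t=\sum_{s<t}Z_sZ_s^\top$ and $\zeta(a)=\sum_{j\ge1}j^{-a}$.

**Theorem 5.4.** *Let the linear model be well-specified, with $\Theta$ of diameter at most $D$. Run Algorithm 2 with $\mu\le p\min\{1,\rho/(GD)\}$, followed by the barrier with $b_t=t^c$, $c\in(0,1)$. Put $B=\mu^{-2}(33\zeta(a)d+\log(1/\delta))$. With probability at least $1-3\delta$, the following hold for all $t\ge1$ and $\epsilon\in(0,\rho]$.*

*(i) The base thresholds satisfy*
$$\hat N(\epsilon)\le\frac B{\epsilon^2}\log^a\frac{eB}{\epsilon^2},\qquad|\hat q_t-q_t^\star|^2\le\frac{G^2B\log^a(et^2)}{\lambda_{\min}(\Sigma_t)}.$$

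*(ii) The reported sets satisfy $|\Delta_t(q_t)|\le U|\hat q_t-q_t^\star|+Ct^{-c}\log^{2a-1}(2t)$.*

*(iii) If (3) holds, then*
$$\big|\mathbb P(Y_t\notin C_t(X_t)\mid\mathcal F_{t-1})-\alpha\big|\le C'\left(\frac{\log^{a/2}(2t)}{\sqrt t}+\frac{\log^{2a-1}(2t)}{t^c}\right).$$
*Here $C$ depends only on $B,a,c,p,u,\rho,\delta$, and $C'$ also on $G,m,\lambda_0$.*

At the same long-run rate $O(T^{c-1})$, AMHD obtain order $\sqrt{\log(T)/t^c}$ for $t\le T$. Part (iii) is polynomially smaller for every $c\in(0,1)$. Its exponent $\min\{c,1/2\}$ equals the optimal i.i.d. exponent of Liang et al. (2026).

## 6. Guarantees under mis-specification

Our stochastic results for the market follow from one inequality, which does not require any model to be correct.

**Theorem 6.1.** *Fix $j\ge1$ with $r=2^{-j}\le\rho$, and fix $f\in\mathcal N_j$. Let $k=\lceil\log_2(8v/(pr))\rceil$ and $J_T=\#\{t\le T:|f(Z_t)-q_t^\star|>r\}$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*
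$$\#\{t\le T:|\hat q_t-q_t^\star|>4r\}\le\frac{64v}{p^2r^2}\log\frac{j(j+1)k(k+1)}{\nu_j(f)\,\delta}+\frac{9J_T}{pr}.$$

Model errors of size at most $r$ add nothing to this bound, however long they persist. Each larger error adds a fixed amount, whatever its size.

## 7. Conclusion

Under the density condition, long-run coverage and conditional coverage at every round are compatible exactly when the model is separable and the budget is superlogarithmic. Excitation affects when mistakes occur, but is not needed to make their number finite.

The optimal count is attained here by an inefficient algorithm. The efficient one needs a valid $\mu$ and, in its dependence on $\epsilon$, loses a factor $\log^{a-1}(1/\epsilon)$. Removing these costs remains open. We have not addressed AMHD's separate result on convergence to the best stationary predictor under mixing.

## References

- Angelopoulos, A. N., Barber, R. F., and Bates, S. Online conformal prediction with decaying step sizes. *ICML*, 2024.
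- Angelopoulos, A. N., Candès, E. J., and Tibshirani, R. J. Conformal PID control for time series prediction. *NeurIPS*, 2023.
- Areces, F., Mohri, C., Hashimoto, T., and Duchi, J. Online conformal prediction via online optimization. *ICML*, 2025.
- Bercu, B. and Duflo, M. Moindres carrés pondérés et poursuite. *Ann. Inst. H. Poincaré Probab. Statist.*, 1992.
- Blum, L. and Blum, M. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.
- Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- Dawid, A. P. Calibration-based empirical probability. *Annals of Statistics*, 1985.
- Garrabrant, S., Benson-Tilsen, T., Critch, A., Soares, N., and Taylor, J. Logical induction. arXiv:1609.03543, 2016.
- Gibbs, I. and Candès, E. J. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
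- Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- Guo, L. Self-convergence of weighted least-squares with applications to stochastic adaptive control. *IEEE Trans. Automatic Control*, 1996.
- Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- He, J., Zhou, D., and Gu, Q. Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS*, 2021.
- Liang, J., Ren, Z., and Chen, Y. Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565, 2026.
- Liu, T., Dobriban, E., and Orabona, F. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
- Noguchi, Y. Merging with a set of probability measures: A characterization. *Theoretical Economics*, 2015.
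- Perdomo, J. C. and Recht, B. In defense of defensive forecasting. Preprint, 2025.
- Sandroni, A., Smorodinsky, R., and Vohra, R. V. Calibration with many checking rules. *Mathematics of Operations Research*, 2003.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Wu, C., Grama, A., and Szpankowski, W. Information-theoretic limits of online classification with noisy labels. *NeurIPS*, 2024.
- Wu, Y., He, J., and Gu, Q. Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350, 2023.

## A. Related work

Long-run coverage on arbitrary sequences originates with Gibbs and Candès (2021). Angelopoulos et al. (2024) combine it with consistency on i.i.d. data, and AMHD extend this to dependent data. Gui et al. (2026) and Liang et al. (2026) settle the polynomial i.i.d. tradeoff for expected cumulative error and root mean squared error, respectively. In that setting they need only a continuous score distribution and lose no logarithms, so our results do not subsume theirs. Our barrier is a variant of the saturating integrator of Angelopoulos et al. (2023) and of the BarrierCP method of Liang et al. What we add is its pathwise analysis and the exact logarithmic threshold.

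Neutralizing a continuous betting strategy is the method of Vovk et al. (2005), which Perdomo and Recht (2025) apply to quantiles. Garrabrant et al. (2016) use markets of countably many traders with ramp-shaped bets, and Liu et al. (2026) use portfolio algorithms for conformal prediction. Testing two forecasts on the rounds where they disagree goes back to Dawid (1985). For finite outcome spaces, Sandroni et al. (2003) calibrate against countably many checking rules, and Noguchi (2015) characterizes learnable sets of measures through countable families of rules. These are the closest precedents for the separability condition. Our proof of its necessity adapts the locking sequences of Blum and Blum (1975).

Counting mistakes at all accuracies over an infinite horizon is the uniform-PAC criterion of Dann et al. (2017). For bandits, He et al. (2021) and Wu et al. (2023) obtain such bounds by grouping rounds according to uncertainty. Their bounds concern a different problem and involve the product of entropy and a dimension, whereas Theorem 5.2 involves entropy alone. Wu et al. (2024) study online classification under label noise through pairwise tests. Logarithmic weights in recursive estimation appear in Bercu and Duflo (1992) and Guo (1996). Ours depend on the current leverage, so an unfamiliar feature receives substantial weight however late it arrives.

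## B. Deferred proofs for Sections 4, 5, and 6

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. We also use Hoeffding's lemma: a centered variable $\xi$ with range of length $1$ has $\mathbb Ee^{\kappa\xi}\le e^{\kappa^2/8}$. Finally, if $y=\mathbb 1\{S_t>q\}-\alpha$ for an $\mathcal F_{t-1}$-measurable $q$, then
$$\mathbb E[y\mid\mathcal F_{t-1}]=\Delta_t(q),\qquad\mathbb E[y^2\mid\mathcal F_{t-1}]=v+(1-2\alpha)\Delta_t(q).\tag{4}$$
Theorem 6.1 is used in B.3 and B.4. Its proof in B.7 depends only on (1), (4) and B.1.

### B.1. Proof of Theorem 4.1

**Demonstrating (i).** The initial wealths sum to $1$, and wealths stay positive because bets have size at most $1/4$. By dominated convergence, $P_t$ is continuous and non-increasing on $[-\infty,\infty]$. Thus $\hat q_t$ is measurable, since $\{\hat q_t\le q\}=\{P_t(q)\le0\}$ for real $q$.

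Total wealth changes by $P_t(\hat q_t)y_t$. If $\hat q_t$ is finite, then $P_t(\hat q_t)=0$. If $\hat q_t=\infty$, then $P_t(\hat q_t)\ge0>y_t$. If $\hat q_t=-\infty$, then $P_t(\hat q_t)\le0<y_t$. Total wealth therefore never increases, and
$$W_{i,T}\le1\quad\text{for all }i,T.\tag{5}$$
Apply (5) to the constant traders and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $2^{-k}|M_T|-4^{-k}T\le\log(2k(k+1))$. Taking $2^k$ of order $\sqrt{T/\log\log T}$ yields the stated rate.

**Demonstrating (ii).** We use induction on $t$. If $|M_{t-1}|<b_t$, then $|M_t|\le b_t+1$. If $M_{t-1}\ge b_t$, then $q_t=\infty$ and $-1\le M_t\le M_{t-1}\le b_t+1$. The negative case is symmetric. ∎

### B.2. Proof of Theorem 4.2

For $T/2<t\le T$, let $I_t$ indicate that $|\Delta_s(q_s)|\le\lambda v/12$ for all $T/2<s\le t$. These indicators are predictable and non-increasing. Since $e^x\ge1+x+x^2/3$ for $|x|\le1$, (4) shows that on $\{I_t=1\}$,
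$$\mathbb E[e^{\lambda(M_t-M_{t-1})}\mid\mathcal F_{t-1}]\ge1-\frac{\lambda^2v}{12}+\frac{11\lambda^2v}{36}\ge1+\frac{\lambda^2v}5 .$$
The sum $\sum_{T/2<t\le T}I_t(e^{\lambda M_t}-e^{\lambda M_{t-1}})$ telescopes, so it is at most $e^{\lambda(b_T+1)}$. Its expectation is at least
$$\frac T2\cdot\frac{\lambda^2v}5\,e^{-\lambda(b_T+1)}\,\mathbb P(I_T=1).$$
Comparing the two proves the inequality.

If $b_T\le A\log T$ along a subsequence, with $A\ge1$, take $\lambda=1/(4A)$. The bound is $O(T^{-1/2})$ on that subsequence. If $b_T=T^c$, take $\lambda=(1-2c)\log T/(2T^c)$ for large $T$. The bound is $O(\log^{-2}T)$. In each case the convergence in question would force $I_T=1$ for all large $T$, so Fatou's lemma shows that it has probability zero. ∎

### B.3. Proof of Theorem 5.1

We need one proposition for each direction.

**Proposition B.1.** *Assume the density condition, and apply (2) to any predictable base thresholds. With probability at least $1-\delta$, both of the following hold.*

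*(i) If $\hat N(\epsilon)<\infty$ for all $\epsilon>0$, then $o_t\to0$.*

*(ii) Suppose $b_t=t^c$ with $c\in(0,1)$, and $\hat N(\epsilon)\le C_0\epsilon^{-2}\log^a(2/\epsilon)$ on $(0,\rho]$ for some $a\ge1$. Then $|o_t|\le Ct^{-c}\log^{2a-1}(2t)$ for $t\ge t_0$, where $C$ and $t_0$ depend only on $C_0,a,c,p,u,\rho,\delta$.*

**Proposition B.2.** *If some algorithm is consistent on every well-specified process satisfying the density condition, then $\mathcal Q$ is separable.*

Assume (a). Proposition B.2 gives separability. Theorem 4.2, applied to a well-specified process with a constant feature and Gaussian noise, gives $b_T/\log T\to\infty$.

Assume (b) and asymptotic well-specification. For each $j$, some $f\in\mathcal N_j$ has $\limsup_t|f(Z_t)-q_t^\star|\le2^{-j-1}$ almost surely, so $\sup_TJ_T<\infty$. Letting $\delta\downarrow0$ in Theorem 6.1 gives $\hat N(2^{2-j})<\infty$ almost surely for all large $j$. Hence $\hat q_t-q_t^\star\to0$. Proposition B.1(i), again with $\delta\downarrow0$, gives $o_t\to0$ almost surely. Consistency follows from (1), and the budget from Theorem 4.1(ii).

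**Demonstrating Proposition B.1.** Let $\xi_s=M_s-M_{s-1}-\Delta_s(q_s)$ and $L_t=\log(4t^3/\delta)$. By the Azuma–Hoeffding inequality, outside an event of probability $\sum_t2te^{-L_t}\le\delta$,
$$\Big|\sum_{s=n+1}^t\xi_s\Big|\le\sqrt{(t-n)L_t/2}\quad\text{for all }0\le n<t.$$
Assume these inequalities hold. Put $x_s=|\hat q_s-q_s^\star|$ and $R(g)=\sum_{s:x_s>g}\min\{1,Ux_s\}$. We claim that for every $t$ and $g\in[\gamma_t,\rho]$,
$$g\big(1+2R(g)\big)+\frac{L_t}{8p}\le\log(2t)\sqrt{\frac g{8\gamma_t}}\quad\Longrightarrow\quad|o_t|\le8g.\tag{6}$$

Let $\tau=\sqrt{\gamma_t/(8g)}<1/2$ and $K=(1-2\tau)b_t$. Suppose $s\le t$ and $M_{s-1}>K$. Since $b_s\le b_t$ and $\gamma_s\ge\gamma_t$, we have $o_s\ge\gamma_t/(4\tau^2)=2g$. There are two cases.

- If $x_s\le g$, then $q_s\ge q_s^\star+g$, so $\Delta_s(q_s)\le-pg$.
- If $x_s>g$, then $q_s\ge\hat q_s$ and $pg\le\min\{1,Ux_s\}$, so $\Delta_s(q_s)\le\min\{1,Ux_s\}\le-pg+2\min\{1,Ux_s\}$.

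Let $n\le t-1$ be the last time with $M_n\le K$. If $n<t-1$, then $M_{n+1}\le K+1$, and the two cases apply to the $k=t-n-2$ rounds $s=n+2,\dots,t-1$. Hence
$$M_{t-1}\le K+1+2R(g)-kpg+\sqrt{kL_t/2}\le K+1+2R(g)+\frac{L_t}{8pg}.$$
The final bound is trivial if $n=t-1$, and by symmetry it also bounds $-M_{t-1}$.

Since $b_t\ge\log(2t)/\gamma_t$, the hypothesis of (6) gives $1+2R(g)+L_t/(8pg)\le\tau b_t$. Thus $|M_{t-1}|\le(1-\tau)b_t$ and $|o_t|\le\gamma_t/\tau^2=8g$, proving (6).

For (i), fix $g\in(0,\rho]$. We have $R(g)<\infty$, $L_t=O(\log 2t)$ and $\gamma_t\to0$. So (6) applies for all large $t$, and $g$ was arbitrary.

For (ii), split the errors into dyadic ranges to get
$$gR(g)\le g\hat N(\rho)+\sum_{i\ge0:\,2^ig<\rho}U2^{i+1}g^2\hat N(2^ig)\le5UC_0\log^a(2/g).$$
Take $g=\kappa\gamma_t\log^{2a-2}(2t)$ with a constant $\kappa\ge1$. For large $t$, we have $\gamma_t=t^{-c}\log(2t)$ and $1/t\le\gamma_t\le g\le\rho$. The left side of the hypothesis in (6) is then at most $C_1\log^a(2t)$, with $C_1$ independent of $\kappa$. The right side equals $\sqrt{\kappa/8}\,\log^a(2t)$. Choosing $\kappa\ge8C_1^2$ proves (ii).

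**Demonstrating Proposition B.2.** Suppose $\mathcal Q$ has no countable $2\epsilon$-net. A maximal subset $\mathcal Q_0$ with pairwise distances greater than $2\epsilon$ is a $2\epsilon$-net, so it is uncountable. Enumerate a countable dense set $\mathcal Z_0\subseteq\mathcal Z$.

For a history $\eta=(z_1,s_1,\dots,z_n,s_n)$ and next feature $z$, let $\bar q(\eta,z)$ be the lower median, over the seed, of the algorithm's next threshold. This is measurable by Fubini's theorem. Say that $\eta$ *locks* $f$ if $|\bar q(\eta,z)-f(z)|\le\epsilon$ for all $z\in\mathcal Z_0$. Since members of $\mathcal Q_0$ are continuous, a history locks at most one of them.

For $f\in\mathcal Q_0$, define a process as follows. Given the current history $\eta$, let $Z_t$ be the first $z\in\mathcal Z_0$ with $|\bar q(\eta,z)-f(z)|>\epsilon$. If there is none, use the first element of $\mathcal Z_0$. Let $S_t=f(Z_t)+\xi_t$, where the $\xi_t$ are i.i.d. unit-variance Gaussians with $(1-\alpha)$-quantile zero. This process is well-specified, satisfies the density condition, and is independent of the seed.

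Consider a data path on which no history of positive length locks $f$. By the definition of a median, each round $t\ge2$ has $|q_t-q_t^\star|>\epsilon$ with probability at least $1/2$ over the seed. By the reverse Fatou lemma, this happens infinitely often with probability at least $1/2$. Consistency and (1) therefore force such paths to have probability zero.

It follows that for some $n\ge1$ and $(z_1,\dots,z_n)\in\mathcal Z_0^n$, with positive probability these are the first $n$ features and the history locks $f$. On that event $S_i=f(z_i)+\xi_i$ for $i\le n$. Hence
$$\{s\in\mathbb R^n:(z_1,s_1,\dots,z_n,s_n)\text{ locks }f\}$$
has positive Lebesgue measure.

For a fixed feature string, these sets are disjoint as $f$ ranges over $\mathcal Q_0$, so only countably many have positive measure. There are countably many feature strings. Thus $\mathcal Q_0$ is countable, a contradiction. ∎

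### B.4. Proof of Theorem 5.2

For each $j$ with $2^{-j}\le\rho$, choose $f\in\mathcal N_j$ within $2^{-j-1}$ of the true quantile function, so that $J_T=0$. Apply Theorem 6.1 with failure probability $\delta/(j(j+1))$, and take a union bound over $j$.

Given $\epsilon\le\rho$, choose $j$ with $\epsilon/8<2^{-j}\le\epsilon/4$. Letting $T\to\infty$ gives
$$N(\epsilon)\le\frac{4096v}{p^2\epsilon^2}\Big[H(\epsilon/16)+\log\frac1\delta+\log\big(j^2(j+1)^2k(k+1)\big)\Big].$$
Finally, $j+1\le\log_2(16/\epsilon)$, and $v\le1/4$ gives $k+1\le\log_2(64/(p\epsilon))$. ∎

### B.5. Proof of Theorem 5.3

We use Assouad's method, testing the binary digits of each coordinate in turn.

**The noise.** Let $S_t=Z_t^\top\theta+\xi_t$, with i.i.d. noise of density
$$\psi(x)=2p\exp\Big(-\frac{2p\,x_+}{\alpha}-\frac{2p\,(-x)_+}{1-\alpha}\Big).$$
It has mass $\alpha$ above zero, and $p\le2pe^{-1/2}\le\psi\le2p$ on $[-\rho,\rho]$. Also $\int((\sqrt\psi)')^2=p^2/v$, so by Cauchy–Schwarz,
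$$\int\big(\sqrt{\psi(x-s)}-\sqrt{\psi(x)}\big)^2dx\le p^2s^2/v.$$
This squared Hellinger distance is subadditive over products, and its square root bounds total variation.

**The design.** For $\sigma\in\{\pm1\}^{d\times\ell}$, define $\theta^\sigma\in\Theta$ by
$$\theta_k^\sigma=\frac D{2\sqrt d}\sum_{i=1}^\ell\sigma_{k,i}2^{-i}.$$
Let $n=\lfloor v/(48p^2\epsilon^2)\rfloor$. Since $p^2\epsilon^2\le v^2/16\le v/64$, we have $n\ge1$ and hence $n\ge v/(96p^2\epsilon^2)$.

Run phases $(k,i)$ of $n$ rounds each, in lexicographic order. In phase $(k,i)$, let $Z_t$ be $3\epsilon2^i\sqrt d/D$ times the $k$th unit vector, which has norm at most $G$. After the last phase, set $Z_t=0$.

**The bound.** Flipping $\sigma_{k,i}$ shifts the quantile by $3\epsilon2^{i'-i}$ in phase $(k,i')$ and does not affect phases of other coordinates. Through the end of phase $(k,i)$, the two data laws thus have squared Hellinger distance at most
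$$\frac{9np^2\epsilon^2}v\sum_{i'\le i}4^{i'-i}\le\frac{12np^2\epsilon^2}v\le\frac14 .$$
Their total variation distance is at most $1/2$. During phase $(k,i)$ the two quantiles are $3\epsilon$ apart, so on each of its rounds the two probabilities of an $\epsilon$-mistake sum to at least $1/2$.

Averaging over $\sigma$, some $\sigma$ makes the expected fraction of mistakes in the first $d\ell n$ rounds at least $1/4$. This fraction lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. ∎

### B.6. Proof of Theorem 5.4

The key fact is that the weights make the usual logarithmically growing potential bounded.

**Lemma B.3.** *For every feature sequence with $\|Z_t\|\le G$, we have $\sum_{t\ge1}w_t^2h_t\le8\zeta(a)d$.*

**Demonstrating (i).** Put $x_t=Z_t^\top(\theta_t-\theta^\star)$, and note that $h_t,w_t\in[0,1]$. Since projection is non-expansive and $V_{t+1}\succeq V_t$,
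$$\|\theta_{t+1}-\theta^\star\|_{V_{t+1}}^2\le\|\theta_t-\theta^\star\|_{V_t}^2+w_tx_t^2+\frac4\mu w_tx_ty_t+\frac4{\mu^2}w_t^2h_t.\tag{7}$$
As $|x_t|\le GD$, (1) gives $x_t\Delta_t(\hat q_t)\le-\mu x_t^2$. By Hoeffding's lemma,
$$\exp\Big(4\mu\sum_{t\le T}w_tx_t\big(y_t-\Delta_t(\hat q_t)\big)-2\mu^2\sum_{t\le T}w_t^2x_t^2\Big)$$
is a supermartingale. Ville's inequality and $w_t^2\le w_t$ show that, with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}w_tx_ty_t\le-\frac\mu2\sum_{t\le T}w_tx_t^2+\frac{\log(1/\delta)}{4\mu}.$$
Sum (7), and use Lemma B.3 and $\mu GD\le p\rho\le1$. We obtain
$$\|\theta_{T+1}-\theta^\star\|_{V_{T+1}}^2+\sum_{t\le T}w_tx_t^2\le B\quad\text{for all }T\ge0.\tag{8}$$

By Cauchy–Schwarz, $x_t^2\le Bh_t$. Also $\epsilon\le\rho\le1/\mu\le\sqrt B$. A round with $|x_t|>\epsilon$ thus has $w_t\ge\log^{-a}(eB/\epsilon^2)$, and (8) gives the bound on $\hat N(\epsilon)$.

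For the second bound, note that $V_s\preceq sG^2I$. If $s<t$ and $\|Z_s\|^2\ge G^2/t$, then $h_s\ge t^{-2}$ and $w_s\ge\log^{-a}(et^2)$. The other rounds $s<t$ together contribute at most $G^2I$ to $\Sigma_t$. Hence $V_t\succeq\log^{-a}(et^2)\Sigma_t$, and $x_t^2\le Bh_t\le BG^2/\lambda_{\min}(V_t)$ completes (i).

**Demonstrating (ii).** By (i), Proposition B.1(ii) applies outside a further event of probability $\delta$. Together with (1), it gives the claim for $t\ge t_0$. Since $|\Delta_t|\le1$, enlarging $C$ covers the earlier rounds.

**Demonstrating (iii).** We have $\Lambda_n\in[0,G^2]$, and $e^{-x}\le1-x/2$ on $[0,1]$. By (3), $\exp\big(G^{-2}\sum_{i\le n}(\lambda_0/2-\Lambda_i)\big)$ is a supermartingale. The smallest eigenvalue is superadditive, so with probability at least $1-\delta$, for all $t$,
$$\lambda_{\min}(\Sigma_t)\ge m\Big(\Big\lfloor\frac{t-1}m\Big\rfloor\frac{\lambda_0}2-G^2\log\frac1\delta\Big).$$
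The right side is at least $\lambda_0t/4$ beyond a deterministic time. Substitute this into (i) and (ii), and enlarge $C'$ to cover the earlier rounds.

**Demonstrating Lemma B.3.** Fix $T$. For $j\ge1$, let $\mathcal T_j=\{t\le T:h_t>e^{-j}\}$ and $A_j=d^{-1}\sum_{t\in\mathcal T_j}w_th_t$. Define
$$V_t'=G^2I+\sum_{s<t,\ s\in\mathcal T_j}w_sZ_sZ_s^\top\preceq V_t.$$
We use, in order, the inequality $x\le2\log(1+x)$ on $[0,1]$, the matrix determinant lemma, and the AM–GM inequality with $\sum_{t\in\mathcal T_j}w_t\le e^jdA_j$:
$$dA_j\le2\sum_{t\in\mathcal T_j}\log\big(1+w_tZ_t^\top(V_t')^{-1}Z_t\big)=2\log\det\frac{V_{T+1}'}{G^2}\le2d\log(1+e^jA_j).$$
Since $\log(1+x)\le1+x/4$, this gives $A_j\le2j+2+A_j/2$, and so $A_j\le8j$.

If $e^{-j}<h_t\le e^{1-j}$, then $w_t\le j^{-a}$ and $t\in\mathcal T_i$ for all $i\ge j$. Therefore $w_t\le\sum_{i\ge1}(i^{-a}-(i+1)^{-a})\mathbb 1\{t\in\mathcal T_i\}$ for $t\le T$, and
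$$\sum_{t\le T}w_t^2h_t\le8d\sum_{i\ge1}i\big(i^{-a}-(i+1)^{-a}\big)=8\zeta(a)d.\qquad∎$$

### B.7. Proof of Theorem 6.1

By (1), $pr\le2v$, so $k\ge2$. Consider the trader $i=(j,f,k)$, and write $\lambda=2^{-k}$ and $\beta_t=\beta_{i,t}(\hat q_t)$. Then
$$\frac{pr}{16v}<\lambda\le\frac{pr}{8v}\le\frac14.$$
Call round $t$ *accurate* if $|f(Z_t)-q_t^\star|\le r$. This event is $\mathcal F_{t-1}$-measurable.

**Every bet on an accurate round is favorable.** Suppose round $t$ is accurate and $\beta_t\ne0$. Then $|f(Z_t)-\hat q_t|>2r$, so $q_t^\star-\hat q_t$ has the sign of $\beta_t$ and magnitude greater than $r$. By (1), $\Delta:=\Delta_t(\hat q_t)$ has the sign of $\beta_t$, and $|\Delta|\ge pr$. Using (4) and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E\Big[\frac1{1+\beta_ty_t}\,\Big|\,\mathcal F_{t-1}\Big]\le1-|\beta_t||\Delta|+2\beta_t^2(v+|\Delta|)\le1-\frac{pr|\beta_t|}4.$$
The last step uses $2|\beta_t|\le1/2$ and $2|\beta_t|v\le pr/4$. The resulting bound also holds when $\beta_t=0$. Hence
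$$\Gamma_T=\prod_{\substack{t\le T\\\text{accurate}}}\frac{\exp(pr|\beta_t|/4)}{1+\beta_ty_t}$$
is a nonnegative supermartingale. With probability at least $1-\delta$, it stays below $1/\delta$ for all $T$.

**Bounded wealth limits the bets.** Each inaccurate round multiplies the trader's wealth by at least $1-\lambda\ge e^{-2\lambda}$. By (5),
$$1\ge W_{i,T}\ge W_{i,0}\,e^{-2\lambda J_T}\prod_{\substack{t\le T\\\text{accurate}}}(1+\beta_ty_t).$$
Combining this with $\Gamma_T\le1/\delta$ gives
$$\frac{pr}4\sum_{\substack{t\le T\\\text{accurate}}}|\beta_t|\le\log\frac1{\delta W_{i,0}}+2\lambda J_T.$$

On an accurate round with $|\hat q_t-q_t^\star|>4r$, we have $|f(Z_t)-\hat q_t|>3r$ and hence $|\beta_t|=\lambda$. The number of such rounds up to $T$ is therefore at most
$$\frac{64v}{p^2r^2}\log\frac1{\delta W_{i,0}}+\frac{8J_T}{pr}.$$
Adding the $J_T\le J_T/(pr)$ inaccurate rounds completes the proof. ∎
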